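# Strongly Polynomial Time Complexity of Robust Linear Programs and Robust Markov Chains with Implicit Uncertainty Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust Markov decision processes (RMDPs) optimize against the worst transition probabilities in an uncertainty set. Dynamic programming accesses such a set only through the Bellman update, which maximizes a linear function over it. Known strongly polynomial algorithms need more: either a fixed discount factor and a particular family of sets, or an explicit linear description. We show that a strongly polynomial Bellman update suffices whenever the sets are polytopes with a given list of edge directions. Under this assumption, robust Markov chains are solvable in strongly polynomial time for every discount factor $\gamma$. For RMDPs, the number of operations is polynomial in the dimensions and in $\log\frac1{1-\gamma}$. Both results follow from a general theorem: linear programs with robust constraints of this kind are solvable in strongly polynomial time, although they may have exponentially many facets with arbitrary coefficients.

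## 1 Introduction

**Robust Markov decision processes.** In an RMDP, the transition probabilities of each state-action pair are only known to lie in an uncertainty set. An agent minimizes the expected discounted cost, and an environment picks the worst probabilities (Iyengar, 2005; Nilim and El Ghaoui, 2005). Fixing the agent's policy leaves a robust Markov chain (RMC).

**Implicit uncertainty sets.** The Bellman update can be easy even when the set has exponentially many vertices and facets. The standard example is the core $\{p: p(U)\le\kappa(U)\text{ for all }U\}$ of a submodular capacity $\kappa$ (Huber and Strassen, 1973), where the update is the greedy algorithm. Cores include $L_1$ balls, $L_\infty$ balls and concave distortion models. No polynomial-size linear description is known for cores in general.

**Edge directions.** Every edge of a core moves mass between two states, so there are only quadratically many edge directions. We allow any polytope whose edge directions come from a given list of arbitrary vectors. This class also contains zonotopes and bisubmodular polytopes. It is closed under products, Minkowski sums and linear maps.

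**Previous computational results.** For a fixed discount factor, strongly polynomial algorithms are known for MDPs (Ye, 2011) and turn-based stochastic games (Hansen et al., 2013). Asadi et al. (2026a) extended this to $L_\infty$ RMDPs, Asadi et al. (2026b) to $L_1$ sets, and Zhong and Ye (2026) to interval, weighted $L_1$ and Wasserstein sets. OpenAI (2026) gave a strongly polynomial algorithm for explicit linear programs (LPs). Combined with the policy evaluation LP of Suilen and Pérez (2026), it solves RMCs with explicitly described polytopes at every discount factor. It does not apply to an LP with exponentially many constraints.

**Main open problem.** These results leave a general question. If one Bellman update is strongly polynomial, is the exact value also computable in strongly polynomial time, whatever the discount factor?

**Our contributions.** We answer this affirmatively for RMCs whose uncertainty sets have listed edge directions, and for intersections of such sets with each other and with explicit polyhedra. The Markov structure is not needed: we solve every *robust linear program* over such sets. For example, this covers LPs with any number of constraints on Lovász extensions of submodular functions, composed with arbitrary linear maps.

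**Technical contributions.** The analysis of Asadi et al. (2026a) combines a mass-transfer potential with a bound on the number of binary scales of signed sums. We generalize both.

- For every polytope with $m$ edge directions, one feasible step along an edge direction closes a $2^{-\mathrm{poly}(m)}$ fraction of the optimality gap. The fraction does not depend on the conditioning of the directions (Lemma 1).
- Their combinatorial bound has a multiplicative form: the numbers we encounter have only polynomially many independent magnitudes (Lemma 3).
- Using this form, we search over all rescalings of the problem in polynomially many operations (Lemma 5). At a suitable rescaling, the potential turns approximate solutions into an exact one (Lemma 7).

**Related works.** The ellipsoid method solves our programs in weakly polynomial time (Grötschel et al., 1988). Frank and Tardos (1987) make it strongly polynomial for constraints with small integer coefficients, and Dadush et al. (2026) give oracle bounds in terms of condition numbers. Parametric search turns strongly polynomial evaluation into optimization, but only for a fixed number of parameters (Megiddo, 1979; Norton et al., 1992). Listed edge directions were used by Onn and Rothblum (2004) for convex maximization in fixed dimension.

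Several ideas below are borrowed. Shrinking coordinate bounds by cuts follows Chubanov (2015), and comparing with an unknown optimum follows Megiddo (1979). The use of $L_\infty$ contractions for strong polynomiality is due to OpenAI (2026). We use their theorems as black boxes and do not claim that our scale search is unlike their internal steps. Lemma 3 is a numerical analogue of Abhyankar's inequality for valuations, and additive scale counting goes back to a lemma of Goemans (see Radzik, 1998).

## 2 Preliminaries and Model Description

**Notation.** We write $\|\cdot\|$ for the $L_\infty$ norm and $a^+=\max(a,0)$. Logarithms have base 2.

**Robust MCs and MDPs.** An RMDP has finite sets $\mathcal S$ and $\mathcal A$, a cost function, a discount factor $\gamma\in(0,1)$, and nonempty polytopes $\mathcal P(s,a)$ of distributions on $\mathcal S$. Its value $v^*$ is the fixed point of the monotone $\gamma$-contraction
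$$(\mathcal Tv)_s=\mathrm{cost}(s)+\gamma\min_{a}\max_{p\in\mathcal P(s,a)}p^\top v .$$
Choices that are greedy for $v^*$ are optimal. An RMC is an RMDP with one action.

**Robust linear programs.** For nonempty polytopes $B_1,\dots,B_q\subset\mathbb R^n$, let $f_s(x)=\max_{b\in B_s}b^\top x$. We consider
$$\min\ c^\top x\quad\text{subject to}\quad f_s(x)\le\beta_s,\qquad s=1,\dots,q. \tag{RLP}$$
A singleton $B_s$ gives an ordinary linear constraint. Keeping only some vertices of each $B_s$ gives a *relaxation*. The instance is determined by an input $\xi\in\mathbb Q^N$ that includes $c$ and $\beta$.

**Assumption 1 (Edge directions).** The input includes nonzero vectors $\ell_1,\dots,\ell_m$ such that every edge of every $B_s$ is parallel to one of them. We close the list under negation and add the unit vectors.

**Assumption 2 (Bellman update).** A fixed strongly polynomial algorithm, using $+,-,\times,\div$ and comparisons, maps $(\xi,s,x)$ to a maximizer of $b^\top x$ over $B_s$.

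The *cell* of $x$ is the cone $\{x':\ell_j^\top x'\le0\text{ whenever }\ell_j^\top x\le0\}$. On the interior of a full-dimensional cell, the maximizer is a single vertex. By perturbing $x$ into an adjacent such interior, we obtain a vertex $b_s(x)$ that is a maximizer on the whole cell of $x$.

**Strongly polynomial algorithms.** Rationals are given as pairs of integers. An algorithm is strongly polynomial if it uses $\mathrm{poly}(N)$ arithmetic operations and comparisons, on numbers of bit-size polynomial in the input length $L$.

**Known results.** We use the following facts.

1. (OpenAI, 2026.) Explicit LPs are solvable in strongly polynomial time. By Gaussian elimination, an optimal solution can be taken basic.
2. (OpenAI, 2026; see Fearnley, 2026, Theorem 4.1.) Given an oracle for a $\lambda$-contraction $G:[0,1]^d\to[0,1]^d$, a deterministic algorithm finds $y$ with $\|G(y)-y\|\le\varepsilon$. Its running time and query sizes are polynomial in $d$, $\log\frac1\varepsilon$ and $\log\frac1{1-\lambda}$.
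3. (Asadi et al., 2026a, appendix; the explicit form is credited there to Aletheia.) For finite $X\subset\mathbb R$ and an integer $C\ge1$, the integer combinations of $X$ with coefficients in $[-C,C]$ meet $O(|X|\log(2|X|C))$ dyadic intervals.
4. (Frank and Tardos, 1987.) For $a\in\mathbb R^r$ and an integer $E\ge2$, one can write $a=\sum_l\lambda_lu_l$ with $\lambda_l>0$ and linearly independent $u_l\in\mathbb Z^r$ of bit-size $\mathrm{poly}(r,\log E)$, such that
$$\Big\|\sum_{l'\ge l}\lambda_{l'}u_{l'}\Big\|=\lambda_l\|u_l\|,\qquad \lambda_{l+1}\|u_{l+1}\|\le\lambda_l/E .$$
The $\lambda_l$ are rational combinations of the entries of $a$, with coefficients of polynomial size. The algorithm needs only polynomially many bits of each normalized remainder, so sign tests on such combinations suffice to run it in polynomial time.
5. (Ellipsoid method; Grötschel et al., 1988, Theorem 3.2.1.) One can propose rational points, each answered by a halfspace that excludes it, so that after $\mathrm{poly}(d,\log\frac1\varepsilon)$ steps the part of $[-1,1]^d$ in all the halfspaces has volume below $\varepsilon$. Only polynomially many bits of each normalized normal are read.

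## 3 Overview: Searching over Scales

We state the main results. They are proved in Sections 4 and 5.

**Theorem 1 (Robust LPs).** *Under Assumptions 1 and 2, a deterministic strongly polynomial algorithm finds an optimal solution of (RLP), or reports infeasibility or unboundedness. If an optimum exists, it also finds a polynomial-size relaxation with the same value.*

Call an uncertainty set *admissible* if it is the intersection of an explicit polyhedron with polytopes that satisfy Assumptions 1 and 2.

**Theorem 2 (RMCs).** *RMCs with admissible uncertainty sets are solvable in strongly polynomial time, with $\gamma$ part of the input.*

**Theorem 3 (RMDPs).** *RMDPs with admissible uncertainty sets are solvable with $\mathrm{poly}(N,\log\frac1{1-\gamma})$ operations on numbers of polynomial bit-size.*

**The algorithm.** We guess an upper bound $\rho_j$ on each quantity $\ell_j^\top x$. For each index $k$, a local step either finds an approximately feasible point with $\ell_k^\top x$ comparable to $\rho_k$, or proves that $\rho_k$ is too large relative to the other bounds. A search over $\rho$ then ends in one of two ways. Either every index has an approximate solution, and their sum is exactly feasible, or the proofs show that $\ell_k^\top x\le0$ for all solutions and some new $k$. The second outcome occurs at most $m$ times.

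## 4 Robust Linear Programs

Until the proof of Theorem 1 we count arithmetic operations only.

### 4.1 The potential function

**Definition (Potential function).** For a polytope $B$, a point $b\in B$ and a vector $x$, let
$$\Phi(b,x)=\max\{\mu\,\ell_j^\top x:\ 1\le j\le m,\ \mu\ge0,\ b+\mu\ell_j\in B\}.$$

**Lemma 1.** *There is an explicit $K=2^{O(m^6\log m)}$ such that, whenever all edges of $B$ are parallel to listed vectors,*
$$\Phi(b,x)\ \le\ \max_{p\in B}p^\top x-b^\top x\ \le\ K\,\Phi(b,x).$$

**Proof Sketch.** If the potential is small, every improving direction is blocked by a constraint. We put weights on these constraints and follow long edges of two- and three-dimensional projections of $B$. A large gap would let us raise some weight to the next of its few critical values more than $m^2$ times, which is impossible. See Appendix A. ∎

### 4.2 Independent magnitudes and the scale search

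A number is *$D$-simple* if it equals $P(\xi)/Q(\xi)$ for integer polynomials of degree at most $2^D$ whose coefficients have absolute sum at most $2^{2^D}$. We say *simple* when $D$ is bounded by a fixed polynomial in $N$. In a subroutine call, the numbers defining that call may be appended to $\xi$.

Clearing denominators shows that a $k\times k$ determinant of $D$-simple numbers is $(D+O(\log k))$-simple. So a basic solution of a system with simple coefficients is simple, *whatever objective selected it*.

**Lemma 2.** *The vertices of every $B_s$ have simple coordinates and bit-size $\mathrm{poly}(L)$.*

**Proof.** A vertex $b$ is the unique maximizer on the interior of some cell. That interior contains a point of polynomial size, so Assumption 2 bounds the size of $b$.

The update has finitely many computation paths. One of them is followed on a Zariski-dense set of rational points of this interior. On that path, output $i$ is $P(\xi,x)/Q(\xi,x)$. Each operation at most doubles degrees and turns a coefficient bound $C$ into $2C^2$, so $P$ and $Q$ obey the required bounds. By density, $P(\xi,\cdot)=b_iQ(\xi,\cdot)$ identically. Compare the coefficients of a monomial that occurs in $Q(\xi,\cdot)$. ∎

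A number $u>0$ is *covered* by $g_1,\dots,g_r>0$ if it is within a factor 2 of $\prod_ig_i^{e_i}$ for some $e\in\{0,\pm1\}^r$.

**Lemma 3.** *If $g_1,\dots,g_r>0$ are $D$-simple and none is covered by its predecessors, then $r=O(N(D+\log N))$.*

**Proof.** Write $g_i=P_i(\xi)/Q_i(\xi)$. For $S\subseteq\{1,\dots,r\}$, put $\pi_S=\prod_{i\in S}P_i(\xi)\prod_{i\notin S}Q_i(\xi)\ne0$. Each $\pi_S$ is an integer combination of the same set of at most $(r2^D+1)^N$ monomial values, with coefficients at most $2^{r2^D}$. By Fact 3, the $\pi_S$ meet $2^{O(N(D+\log r))}$ dyadic intervals.

If $\pi_S$ and $\pi_{S'}$ shared an interval for $S\ne S'$, the last $g_i$ with $i\in S\triangle S'$ would be covered by its predecessors. Hence $r=O(N(D+\log r))$, which gives the claim. ∎

The next lemma replaces logarithms by short integers, without extracting roots. It is proved in Appendix B.

**Lemma 4.** *Given $g_1,\dots,g_r>0$ and $m$, there are an integer $W\le2^{\mathrm{poly}(r,m)}$, a map $u\mapsto\langle u\rangle\in\mathbb Z\cap[-W,W]$ on positive numbers, and a map $y\mapsto\rho(y)\in\mathbb R^m_{>0}$ on $\mathbb Q^m$. All are computable with $\mathrm{poly}(r,m,\mathrm{size}(y))$ operations. For covered $u$, all $i,j$, and $\rho=\rho(y)$:*

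(a) *if $y_i-y_j\le\langle u\rangle+2$, then $\rho_i\le16u\rho_j$;*

(b) *if $y_i-y_j\ge\langle u\rangle$, then $\rho_i\ge u\rho_j/8$.*

A *scale oracle* receives $\rho\in\mathbb R^m_{>0}$ and an index $k$. It returns a simple vector $w\ge0$, marked as one of the following:

- a *cut* for $k$, with $w_j\rho_j\le\rho_k$ for all $j$;
- a *support* for $k$, with $w_j\rho_k\le\rho_j$ for all $j$.

Its answers need not be consistent with each other.

**Lemma 5 (Scale search).** *With polynomially many operations and oracle calls, one can find $\rho>0$ and returned vectors $w^k$ such that one of the following holds.*

(i) *For every $k$, $w^k$ is a support for $k$, and $w^k_j\rho_k\le256\rho_j$ for all $j$.*

(ii) *For every $k$ in a nonempty set $S$, $w^k$ is a cut for $k$ that vanishes outside $S$, and $w^k_j\rho_j\le256\rho_k$ for all $j$.*

**Proof Sketch.** We build a contraction on the vectors $y$ of Lemma 4, in which supports push a coordinate up and cuts push it down. An approximate fixed point gives (i) or (ii). If the encoding fails on some number, we add that number to the $g_i$ and restart. Lemma 3 bounds the restarts. See Appendix C. ∎

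### 4.3 From approximate to exact solutions

Append a coordinate $t$ to $x$, replace $B_s$ by $B_s\times\{-\beta_s\}$, and add the forms $\pm t$ to the list. The constraints become $f_s(x)\le0$. Let $H(\nu)=\{x:c^\top x\le\nu t\}$. We seek a feasible point of $H(\nu)$ with $t>0$.

The threshold $\nu$ may be unknown. A *comparison oracle* maintains simple bounds $\nu^-\le\nu\le\nu^+$. Given $\nu_0\in(\nu^-,\nu^+]$, it tightens them so that $\nu^-\ge\nu_0$ or $\nu^+<\nu_0$.

We record every vertex computed, and let
$$Z=\{x\in H(\nu):\ t\ge0,\ b^\top x\le0\text{ for all recorded }b\}.$$
An index $j$ is *settled* once we know that $\ell_j^\top x\le0$ on $Z$. Initially only the form $-t$ is settled. Let $J$ be the set of unsettled indices. For $w\in\mathbb R^J_{\ge0}$, define
$$\mathrm{Box}(w)=\{x:\ \ell_j^\top x\le w_j\ (j\in J),\ \ \ell_j^\top x\le0\ (j\notin J)\},$$
$$\eta_s(w)=\min_{b\in B_s}\ \max_{x\in\mathrm{Box}(w)}\big(f_s(x)-b^\top x\big).$$
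Thus $\eta_s$ measures how far $f_s$ is from linear on the box. It is nonnegative, monotone and positively homogeneous. Set
$$\delta=\frac1{512m},\qquad\Gamma=\frac{256m}\delta,\qquad\varepsilon=\frac1{m\Gamma K}.$$
A *$w$-witness* is a point $x\in\mathrm{Box}(w)\cap H(\nu)$ with $f_s(x)\le\varepsilon\eta_s(w)$ for all $s$.

**Lemma 6 (Local step).** *Given $\rho\in\mathbb R^J_{>0}$ and $k\in J$, polynomially many operations and comparison calls produce one of the following:*

- *a simple $\alpha\in\mathbb R^J_{\ge0}$ with $\alpha^\top\rho<\delta\rho_k$, such that $\ell_k^\top x\le\sum_{j\in J}\alpha_j\ell_j^\top x$ on $Z$;*
- *a simple $w$ with $0\le w\le m\rho/(\delta\rho_k)$, and a $w$-witness $x$ with $\ell_k^\top x=1$.*

The proof is in Appendix D.

**Lemma 7.** *With polynomially many operations and comparison calls, one can find either a feasible point of (RLP) of value at most $\nu$, or a polynomial-size relaxation with no such point.*

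**Proof.** Run Lemma 5 on the index set $J$. As its oracle use Lemma 6, returning $\alpha/\delta$ as a cut or $\delta w/m$ as a support.

*Outcome (ii).* For $x\in Z$, put $z_j=(\ell_j^\top x)^+/\rho_j$. For every $k\in S$,
$$z_k\le256\,\delta\sum_{j\in S}z_j\le\tfrac12\max_{j\in S}z_j .$$
Hence $z$ vanishes on $S$. We settle $S$ and repeat. This happens at most $m$ times. If the form $t$ becomes settled, the recorded vertices give the required relaxation.

*Outcome (i).* Multiply the $k$-th witness by $\rho_k$. This gives, for each $k\in J$, a $\Gamma\rho$-witness $x^k$ with $\ell_k^\top x^k=\rho_k$. The sum $\bar x=\sum_kx^k$ lies in $H(\nu)$. It has $t>0$, because $t$ is unsettled.

Fix $s$, let $b=b_s(\bar x)$, and put $h(x)=f_s(x)-b^\top x\ge0$. Take any $x\in\mathrm{Box}(\rho)$ with $h(x)>0$. Lemma 1 gives a point $b+\mu\ell_j\in B_s$ with $\mu\ell_j^\top x\ge h(x)/K$. Since $\ell_j^\top x>0$, we have $j\in J$, and so
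$$h(x^j)\ \ge\ \mu\ell_j^\top x^j\ =\ \mu\rho_j\ \ge\ h(x)/K .$$
Therefore $\max_kh(x^k)\ge\eta_s(\rho)/K$. It follows that
$$f_s(\bar x)=b^\top\bar x=\sum_k\big(f_s(x^k)-h(x^k)\big)\le m\varepsilon\Gamma\,\eta_s(\rho)-\eta_s(\rho)/K=0 .$$
Dividing $\bar x$ by its coordinate $t$ gives the feasible point. ∎

**Proof of Theorem 1.** With $c=0$ and $\nu=\nu^\pm=0$, Lemma 7 needs no comparison calls and decides feasibility. Apply this test to the original constraints. Apply it also to the recession system $f_s(x)\le0$, $c^\top x\le-1$ in the original variables. This detects infeasibility and unboundedness.

Otherwise let $\nu$ be the optimal value. We build a comparison oracle from two observations.

- Given a feasible point, minimize over the feasible part of its cell, where every $f_s$ is linear. This explicit LP gives a simple upper bound on $\nu$.
- The value of a bounded relaxation is a simple lower bound on $\nu$.

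The two initial tests supply such bounds. Given $\nu_0$, test the homogenized constraints together with $t\ge1$ and $c^\top x-\nu_0t\le-1$. A solution yields an upper bound below $\nu_0$. Otherwise the recorded vertices of the $B_s$ yield a relaxation of value at least $\nu_0$. Neither LP involves $\nu_0$, so both bounds are simple in the original input.

Lemma 7 now returns an optimal point. A final test with $\nu_0=\nu$ returns a relaxation of value $\nu$. The calls are nested to constant depth, so the total number of operations is polynomial in $N$. Appendix E bounds the bit-size. ∎

## 5 Robust Markov Chains and Decision Processes

**Proof of Theorem 2.** Let $\mathcal P=\{p\in B_1\cap\dots\cap B_k:Ap\le a\}$ be admissible. LP duality gives
$$\max_{p\in\mathcal P}p^\top v=\min\Big\{\sum_jf_j(v^j)+a^\top\lambda:\ \sum_jv^j+A^\top\lambda=v,\ \lambda\ge0\Big\}. \tag{1}$$
The objective on the right is the support function of a product of polytopes, so it satisfies both assumptions.

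If $v\ge\mathcal Tv$, iterating $\mathcal T$ gives $v\ge v^*$. Hence $v^*$ is the unique minimizer of $\sum_sv_s$ subject to $v\ge\mathcal Tv$. Substituting (1) at each state turns this into an instance of (RLP), which Theorem 1 solves.

To find a greedy distribution, apply Theorem 1 to (1). Replace each $B_j$ by the convex hull of its vertices that occur in the returned relaxation. This preserves the value of (1) and makes its left side an explicit LP. ∎

**Proof of Theorem 3.** We use the action elimination of Ye (2011). For an agent policy $\pi$, let
$$e(\pi)=\max_s\Big(\mathrm{cost}(s)+\gamma\max_{p\in\mathcal P(s,\pi(s))}p^\top v^*-v^*_s\Big).$$
This quantity takes at most $|\mathcal S||\mathcal A|$ values, and contraction gives $\|v^\pi-v^*\|\le e(\pi)/(1-\gamma)$.

Compute $v^\pi$ by Theorem 2 and let $d=\|\mathcal Tv^\pi-v^\pi\|$. If $d=0$, then $\pi$ is optimal. Otherwise $0<d\le2e(\pi)/(1-\gamma)$, and $\mathcal T$ maps the cube of radius $d/(1-\gamma)$ around $v^\pi$ into itself.

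Rescale this cube to $[0,1]^{\mathcal S}$ and apply Fact 2, with a short rational factor between $\gamma$ and $(1+\gamma)/2$. Round each answer to $O(\log\frac2{1-\gamma})$ bits, then move it to the nearest value that is Lipschitz-consistent with earlier answers, as in Appendix C. By induction, every answer stays within the rounding error of the true one.

We obtain $v$ with $\|v-v^*\|\le(1-\gamma)d/8$. A policy $\pi'$ that is greedy for $v$ satisfies $e(\pi')\le2\|v-v^*\|\le e(\pi)/2$. So there are at most $|\mathcal S||\mathcal A|$ rounds. Each starts from a policy value, which has polynomial bit-size. ∎

## 6 Conclusion

For polytopes with listed edge directions, a strongly polynomial Bellman update gives a strongly polynomial algorithm for robust linear programming, and hence for robust policy evaluation at every discount factor. The degree of the polynomial is large. We leave two questions open. The first is to remove the dependence on $\log\frac1{1-\gamma}$ from Theorem 3, which would also settle turn-based stochastic games. The second is to handle exponentially many edge directions, as in general 0/1 polytopes.

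## Appendix A. Proof of Lemma 1

The lower bound is immediate. Put
$$M=3m^2,\qquad \epsilon=(18M)^{-m^2-1},\qquad K=(m+2)\,\epsilon^{-M(m^2+1)} .$$
Call $\theta(p)=x^\top(p-b)$ the *height* of $p$, and let $\tau_0=\max_B\theta$. By homogeneity in $x$, it suffices to refute the combination $\Phi(b,x)<1$ and $\tau_0>K$.

Let $d_1,\dots,d_r$, with $r\le m$, be the edge directions not orthogonal to $x$, scaled so that $x^\top d_i=1$. Since $b+d_j\notin B$, there is an affine function $\sigma_j\ge0$ on $B$ with $\sigma_j(b+d_j)<0$. Let $D_{ij}=\sigma_j(b+d_i)-\sigma_j(b)$, and scale $\sigma_j$ so that $D_{jj}=-1$. Then $\sigma_j(b)<1$.

If $G\ge0$ is affine on $B$ and $0<\tau\le\theta(p)$, moving from $p$ toward $b$ gives
$$\min_{B\cap\{\theta=\tau\}}G\ \le\ G(b)+\tau\,G(p)/\theta(p). \tag{2}$$

**Long edges.** Call an affine function $g$ *generic* if its rates of change along the $d_i$ are distinct and it is nonconstant on every edge orthogonal to $x$.

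*Claim.* Let $g$ be generic, $\sigma$ affine and $0<\tau\le\tau_0$. There are $\tau'\in[\epsilon^{m^2}\tau,\tau]$ and a cover of $[0,\infty)$ by at most $M$ closed intervals with the following property. For each interval $I$, some edge of $B$ contains points $u,v$ of heights $\epsilon\tau',\tau'$ that minimize $g+\Lambda\sigma$ at their heights for every $\Lambda\in I$.

To prove it, let $B'\subset\mathbb R^3$ be the image of $B$ under $(\theta,g,\sigma)$. Each edge of $B'$ is parallel to the image of an edge of $B$. So the normal fan of $B'$ is refined by $m$ planes through the origin, and $B'$ has at most $m^2$ vertices and $M$ edges. One of the intervals $(\epsilon^{j+1}\tau,\epsilon^j\tau)$, $0\le j\le m^2$, contains no vertex height. Call it $(\epsilon\tau',\tau')$.

For each $\Lambda$, the minimum of $g+\Lambda\sigma$ is linear in the height on this interval. It is attained on a face of $B'$, and some edge of that face spans the interval. By genericity, the preimage of this edge is an edge of $B$. The set of $\Lambda$ for which a given edge is minimal at both heights is a closed interval. This proves the claim.

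**Raising a weight.** Let $\Theta_j=\{0,1\}\cup\{1/D_{ij}:D_{ij}>1\}$. Call $\omega\in\prod_j\Theta_j$ *$(A,\tau)$-good* if some point of height $\tau$ satisfies $\sum_j\omega_j\sigma_j\le A\tau$. The zero vector is $(1,\tau_0)$-good.

Suppose $\omega$ is $(A,\tau)$-good, with $1\le A\le(18M)^{m^2}$ and $\epsilon^M\tau\ge m+2$. We show that raising some $\omega_i$ to the next element of $\Theta_i$ gives an $(18MA,\tau_2)$-good vector with $\tau_2\ge\epsilon^M\tau$. By the choice of $K$, this step can be repeated $m^2+1$ times. That is a contradiction, since $|\Theta_j|\le m+1$.

Choose a generic $g$ with $\sum_j\omega_j\sigma_j\le g\le\sum_j\omega_j\sigma_j+1$ on $B$. Then $g(b)\le m+1$. All heights used below are at least $m+2$. By (2), the minimum of $g$ at such a height $\tau'\le\tau$ is at most $3A\tau'$.

**Step 1: choosing the index.** Apply the claim with $\sigma=0$. It gives points $u,v$ of heights $\epsilon\tau_1,\tau_1$ on an edge with some direction $d_i$. They satisfy
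$$\omega_i\sigma_i(u)\le g(u)\le3A\epsilon\tau_1,\qquad\sigma_i(u)=\sigma_i(v)+(1-\epsilon)\tau_1 .$$
Hence $\omega_i\le6A\epsilon<1$, so $\omega_i$ has a successor $\omega_i'\le1$ in $\Theta_i$. With $\Lambda_0=\min(\omega_i/\epsilon,\omega_i')$, we also get $(g+\Lambda_0\sigma_i)(v)\le6A\tau_1$.

**Step 2: reaching the next weight.** Apply the claim to $g$, $\sigma_i$ and $\tau_1$, obtaining $\tau_2$. The function
$$F(\Lambda)=\tau_2^{-1}\min_{B\cap\{\theta=\tau_2\}}(g+\Lambda\sigma_i)$$
is nonnegative, concave and nondecreasing. By (2), $F(\Lambda_0)\le7A$.

Consider an interval $I$ of the cover that meets $[\Lambda_0,\omega_i']$ in positive length. Let $u,v$ be its points and $d_{i'}$ its direction. On $I$, the slope of $F$ is
$$F'=\sigma_i(v)/\tau_2=\sigma_i(u)/\tau_2+(1-\epsilon)D_{i'i}.$$
We have $D_{i'i}\le1/\omega_i'$. Otherwise $1/D_{i'i}\in\Theta_i$ lies in $(0,\omega_i]$, so $F'\ge(1-\epsilon)/\omega_i$. This contradicts concavity, which gives $F'\le F(\Lambda_0)/\Lambda_0\le7A\epsilon/\omega_i$.

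For $\Lambda\in I\cap[0,\omega_i']$, inequality (2) gives
$$\Lambda\sigma_i(u)\le(g+\Lambda\sigma_i)(u)\le\epsilon\tau_2\big(1+F(\omega_i')\big).$$
So $F$ increases by at most $2+\epsilon F(\omega_i')$ on $I\cap[\Lambda_0,\omega_i']$. Summing over the cover,
$$F(\omega_i')\le7A+2M+M\epsilon F(\omega_i').$$
Since $M\epsilon\le\frac12$, we obtain $F(\omega_i')\le18MA$, as required. ∎

## Appendix B. Proof of Lemma 4

Let $a=(\log g_1,\dots,\log g_r)$ and $\hat a=(a,1)$. We never compute these logarithms. We store rational combinations of them and test signs by comparing products of powers, using repeated squaring. Bounded ratios of such combinations are rounded by binary search.

**1. Encoding numbers.** Apply Fact 4 to $a$ with $E=4m(r+4)$. Let $p$ be the number of terms with $\lambda_l\ge E$. Call $\alpha=e^\top a+\phi$ a *threshold* if $e\in\{0,\pm1\}^r$ and $|\phi|\le4$. Its digits are $d_l=e^\top u_l$, and its remainders are $\alpha_l=\alpha-\sum_{l'\le l}d_{l'}\lambda_{l'}$.

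Fact 4 gives $|\alpha_l|\le\lambda_l/(4m)$ for $1\le l\le p$. So the digits are recovered from $\alpha$ by successive rounding. The digits and $\alpha_p$ are bounded by $U=rE\max_l\|u_l\|+4$, with $U=4$ if there are no terms. Define
$$\bar\lambda_l=(8mU)^{p+1-l},\qquad\bar\alpha_l=\alpha_p+\sum_{l<l'\le p}d_{l'}\bar\lambda_{l'} .$$
Then $|\bar\alpha_l|\le\bar\lambda_l/(4m)$. Let $\langle u\rangle=\lfloor\bar\alpha_0\rfloor$ for $\alpha=\log u$. For arbitrary $u$, use the same rounding and clip the digits and last remainder to $[-U,U]$. We may take $W=2U(8mU)^p$.

**2. Decoding vectors.** By downward induction on $l$, we map each rational $y$ to a vector $\zeta$ such that, for all thresholds and all $i,j$,
$$\operatorname{sign}(y_i-y_j-\bar\alpha_l)=\operatorname{sign}(\zeta_i-\zeta_j-\alpha_l). \tag{3}$$
For $l=p$, take $\zeta=y$.

To pass from $l$ to $l-1$, translate $y$ so that $y_i=n_i\bar\lambda_l+y_i'$ with $n_i\in\mathbb Z$ and $0\le y_i'\le(1-\frac1m)\bar\lambda_l$. This is possible because $m$ residues leave a gap of length at least $\bar\lambda_l/m$. Obtain $\zeta'$ from $y'$ by induction. Shorten every gap between consecutive values of $\zeta'$ that exceeds $\lambda_l/(2m)$ to that length. This preserves (3) and makes the spread of $\zeta'$ less than $\lambda_l/2$.

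Set $\zeta_i=n_i\lambda_l+\zeta_i'$. If $n_i-n_j\ne d_l$, both signs at level $l-1$ equal the sign of $n_i-n_j-d_l$. Otherwise they agree by induction. At level 0 we obtain $\zeta=\Psi\hat a$ for a rational matrix $\Psi$ of polynomial size.

For a covered $u$ with exponent vector $e$, equation (3) turns the hypotheses of (a) and (b), respectively, into
$$\zeta_i-\zeta_j\le(e,3)^\top\hat a,\qquad\zeta_i-\zeta_j\ge(e,-2)^\top\hat a. \tag{4}$$
These imply the conclusions for $\rho=2^\zeta$. It remains to preserve (4) while making all exponents integers.

**3. A sign-preserving decomposition.** After clearing denominators, each inequality (4) has the form $v^\top\hat a\ge0$, where $v$ is an integer vector with $\|v\|_1\le E_0$ and $E_0$ has polynomial size. Call $z$ *conformal* if $v^\top\hat a\ge0$ implies $v^\top z\ge0$ for all integer $v$ with $\|v\|_1\le E_0$. Conformal vectors form a convex cone.

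Apply Fact 4 afresh to $\hat a$, with $E=2E_0$. The sign of $v^\top\hat a$ is then that of the first nonzero $v^\top u_l$. Hence the vectors
$$z_1=u_1,\qquad z_l=u_l+2E_0\|u_l\|\,z_{l-1}$$
are conformal and independent. Moreover $\hat a=\sum_l\kappa_lz_l$ with $\kappa_l=\lambda_l-2E_0\|u_{l+1}\|\lambda_{l+1}\ge0$, the subtracted term being absent for the last $l$.

**4. Making the cone unimodular.** We use stellar subdivision, as in the resolution of toric singularities. Let $\Delta$ be the index of the lattice generated by the $z_l$ among the integer points of their span. If $\Delta>1$, a Hermite normal form computation gives an integer vector $\sum_l\mu_lz_l$ of order $o\ge2$ modulo that lattice.

Call a pair $(k,l)$ with $0<k<o$ *bad* if the fractional part $\{k\mu_l\}$ exceeds $1-\frac1{2(r+1)}$. For fixed $l$, these fractional parts run uniformly through a finite subgroup of $\mathbb R/\mathbb Z$. So there are fewer than $o/2\le o-1$ bad pairs in total. Bad pairs in an interval of values of $k$ are counted by sums of floors, which Euclid's algorithm evaluates in polynomial time. Bisection therefore finds a $k$ in no bad pair.

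The vector $z=\sum_l\{k\mu_l\}z_l$ is nonzero, integral and conformal. Subtract from $\hat a$ the largest multiple of $z$ that keeps all $\kappa_l\ge0$, and exchange $z$ for a blocking vector $z_l$. The index becomes $\{k\mu_l\}\Delta$. After $O((r+1)\log\Delta)$ exchanges it equals 1, and each exchange adds only $O(\log(r+2))$ bits.

Now the $z_l$ extend to a basis of $\mathbb Z^{r+1}$, so each $\kappa_l$ is an integer combination of the entries of $\hat a$. Put $\zeta''=\sum_l\kappa_l\lfloor\Psi z_l\rfloor$.

By conformality, an inequality (4) that holds for $(\Psi\hat a,\hat a)$ holds for each $(\Psi z_l,z_l)$. Its right side is then an integer, so it survives taking floors. Summing with weights $\kappa_l$ shows that it holds for $\zeta''$. Finally, $\rho(y)=2^{\zeta''}$ consists of products of integer powers of $2$ and the $g_i$. ∎

## Appendix C. Proof of Lemma 5

Keep a list $g_1,\dots,g_r$, initially empty, and use the encoding of Lemma 4. Whenever we invoke (a) or (b) for a number $u$, we check that the implication holds. If it fails, $u$ is not covered, so we append it to the list and restart. All such $u$ are simple, so Lemma 3 allows only polynomially many restarts. Consider a run without failure.

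**Building the map.** Let $Y=mW+2$. We define a map $\psi$ on $[0,Y]^m$ one query at a time. At a new point $y$, call the oracle on $(\rho(y),k)$ for every $k$. The *target* is $y_k+1$ for a support and $y_k-1$ for a cut. Let $\psi_k(y)$ be the point closest to the target in
$$\bigcap_{y'\text{ earlier}}\big[\psi_k(y')-\|y-y'\|,\ \psi_k(y')+\|y-y'\|\big].$$
These intervals intersect pairwise, so their intersection is nonempty and $\psi$ remains 1-Lipschitz.

For each positive entry $w_j$ of the answer, put $u=w_j/32$. By (a),
$$y_k-y_j>\langle u\rangle+2\ \text{ for a cut},\qquad y_j-y_k>\langle u\rangle+2\ \text{ for a support}. \tag{5}$$

Let $P_k$ and $C_k$ be the sets of queries answered by a support and by a cut for $k$, respectively. Every answered $y$ satisfies
$$\min\Big(y_k+1,\ \min_{a\in C_k}(a_k-1+\|y-a\|)\Big)\le\psi_k(y)\le\max\Big(y_k-1,\ \max_{a\in P_k}(a_k+1-\|y-a\|)\Big). \tag{6}$$
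This follows by induction, since the target obeys both bounds and both bounds are 1-Lipschitz in $y$.

**Finding a fixed point.** Let $\tilde\psi$ be $\psi$ clipped to $[0,Y]^m$. Run Fact 2 on $(1-\frac1{4Y})\tilde\psi$ with accuracy $\frac14$, and also query its output $y$. The answers extend coordinatewise to a contraction on the whole cube, by McShane's formula. So the guarantee applies, and $\|\tilde\psi(y)-y\|\le\frac12$. Put $\rho=\rho(y)$.

*Case 1: all $y_k>\frac12$.* Then $\psi_k(y)\ge y_k-\frac12$ for every $k$. By (6), some $a\in P_k$ has $\|y-a\|\le a_k-y_k+\frac32$. For each positive entry $w_j$ of its support, (5) gives
$$y_j-y_k\ge a_j-a_k-\tfrac32>\langle w_j/32\rangle .$$
By (b), $w_j\rho_k\le256\rho_j$. This is outcome (i).

*Case 2: some coordinate is at most $\frac12$.* Start $S$ with that index, and add $j$ whenever $y_j\le y_k+W$ for some $k\in S$. Every $k\in S$ has $y_k<Y-\frac12$, so $\psi_k(y)\le y_k+\frac12$. By (6), some $a\in C_k$ has $\|y-a\|\le y_k-a_k+\frac32$. For each positive entry $w_j$ of its cut,
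$$y_k-y_j\ge a_k-a_j-\tfrac32>\langle w_j/32\rangle\ge-W .$$
Thus $j\in S$, and (b) gives $w_j\rho_j\le256\rho_k$. This is outcome (ii). ∎

## Appendix D. Proof of Lemma 6

**1. Testing a polytope.** To *test* an explicit polytope $Q\subseteq\{t\ge0\}$ means to tighten the bounds so that $Q$ meets $H(\nu^-)$ or misses $H(\nu^+)$. If neither holds yet, one comparison call suffices, with $\nu_0=\min\{c^\top x:x\in\mathrm{cone}(Q),\ t=1\}$.

For each of the $m$ inequalities of $\mathrm{Box}(\rho)$, find a point of the box with maximum slack. Let $o$ be their average. Comparing slacks shows that
$$p\in\mathrm{Box}(\rho)\ \Longrightarrow\ o-(p-o)/m\in\mathrm{Box}(\rho). \tag{7}$$
Record $b^o_s=b_s(o)$, and let
$$R=\{x\in\mathrm{Box}(\rho):\ \ell_k^\top x\ge\delta\rho_k,\ (b_s^o)^\top x\le0\text{ for all }s\},\qquad R^*=R\cap H(\nu).$$
Test $R$. If it misses $H(\nu^+)$, go to Step 4.

**2. Finding the shape of $R^*$.** Let $\sigma$ be one of the $M'=m+q+1$ slack functions of $R$. Let $\mu^\pm$ be its maxima over $R\cap H(\nu^\pm)$. They bracket its maximum over $R^*$, and they are simple once $\rho$ is appended to the parameters.

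Run Lemma 5 with two coordinates. On query $(\varrho_1,\varrho_2)$, test $R\cap\{\sigma\ge\varrho_1/\varrho_2\}$. One of two cases then holds.

- If $\mu^+<\varrho_1/\varrho_2$, answer with the cut $(0,\mu^+)$ for index 1 and the support $(\mu^+,0)$ for index 2.
- If $\mu^-\ge\varrho_1/\varrho_2$, answer with the support $(0,1/\mu^-)$ for index 1 and the cut $(1/\mu^-,0)$ for index 2.

Every possible outcome gives $\mu^+=0$ or $\mu^+\le2^{16}\mu^-$. Doing this for every slack $\sigma_i$ gives bounds $\mu_i\ge\max_{R^*}\sigma_i$. Averaging the maximizers over $R\cap H(\nu^-)$ gives a point $\bar p\in R^*$ with $\sigma_i(\bar p)\ge\mu_i/(2^{16}M')$ for all $i$.

Restrict to the affine space where the slacks with $\mu_i=0$ vanish. There, the map $x\mapsto\big((\sigma_i(x)-\sigma_i(\bar p))/\mu_i\big)_{\mu_i>0}$ is a bijection onto a linear subspace. The image of $R^*$ lies in the unit cube. It contains at least half of the subspace's section of the cube of radius $1/(2^{16}M')$, because $H(\nu)$ is a halfspace containing $\bar p$.

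Use as coordinates an orthogonal basis of this subspace, with vectors of $L_\infty$ norm $M'$. In these coordinates, $R^*$ lies in the unit cube and has volume at least $2^{-\mathrm{poly}(N)}$.

**3. Cutting planes.** Put $\varepsilon'=\varepsilon/(m+1)$ and run Fact 5 in these coordinates. Treat a proposed point $x$ as follows.

- If $x\notin R$, answer with a violated inequality of $R$.
- Otherwise test $\{x\}$. If $x\notin H(\nu^+)$, answer with $H(\nu^+)$.
- Otherwise $x\in H(\nu^-)$. Record $b_s=b_s(x)$, and let $p_s$ maximize $b_s^\top p$ over $R\cup\{0\}$. If $b_s^\top x\le\varepsilon'b_s^\top p_s$ for all $s$, go to Step 5. If this fails for some $s$, answer with $\{x':b_s^\top x'\le\varepsilon'b_s^\top p_s\}$.

Suppose $x^*\in R^*$ satisfies all recorded constraints. Then $(1-\varepsilon')x^*+\varepsilon'R^*$ lies in every answer and has volume at least $2^{-\mathrm{poly}(N)}$. So after polynomially many steps without reaching Step 5, no such $x^*$ exists. In dimension zero, one step suffices. Now test $R$ intersected with the recorded constraints, so that this polytope misses $H(\nu^+)$.

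**4. Producing a cut.** Intersect $\mathrm{Box}(\rho)$ with $H(\nu^+)$ and the recorded constraints. This polytope contains $0$, and on it $\ell_k^\top x<\delta\rho_k$. By LP duality,
$$\ell_k=\sum_{j=1}^m\alpha_j\ell_j+\sum_{b\text{ recorded}}\lambda_bb+\lambda_0(c-\nu^+e_t)$$
for nonnegative multipliers with $\sum_{j\in J}\alpha_j\rho_j<\delta\rho_k$. Here $e_t$ is the unit vector of the coordinate $t$.

Take a basic solution minimizing this sum. Since $\rho$ occurs only in the objective, $\alpha$ is simple. On $Z$, all terms other than those with $j\in J$ are nonpositive. This gives the first outcome.

**5. Producing a witness.** Fix the vertices $b_s,b_s^o$ and the cells of the current points $x$ and $o$. Consider the following linear system in the unknowns $w\ge0$, $x$, $o$, $p_s$ and $p_s'$:

- $x$ and $o$ lie in their fixed cells, $x\in H(\nu^-)$, and $\ell_k^\top x=1$;
- $x,p_s,p_s'\in\mathrm{Box}(w)$ and $p_s+mp_s'=(m+1)o$ for all $s$;
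- $b_s^\top x\le\varepsilon'(b_s-b_s^o)^\top p_s$ for all $s$.

Divide the current points and $\rho$ by the current value $\ell_k^\top x\ge\delta\rho_k$. By (7) and $(b_s^o)^\top p_s\le0$, this gives a solution. Hence a basic solution minimizing $\sum_jw_j/\rho_j$ has $w\le m\rho/(\delta\rho_k)$. It is simple, because the constraints do not involve $\rho$.

For this solution, the cell constraints give $f_s(x)=b_s^\top x$ and $f_s(o)=(b^o_s)^\top o$. Let $\bar b$ attain the minimum in $\eta_s(w)$, and put $h(p)=f_s(p)-\bar b^\top p\ge0$. Then
$$(b_s-b_s^o)^\top p_s\le f_s(p_s)+mf_s(p_s')-(m+1)f_s(o)=h(p_s)+mh(p_s')-(m+1)h(o)\le(m+1)\eta_s(w).$$
Thus $f_s(x)\le\varepsilon\eta_s(w)$, and $x$ is a $w$-witness. ∎

## Appendix E. Bit-Size in Theorem 1

The algorithm above uses at most $T=\mathrm{poly}(N)$ operations. Its numbers therefore have at most $2^{O(T)}L$ bits, which is polynomial in $L$ whenever $L\ge2^T$.

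For shorter inputs, replace the encoding of Lemma 4 by
$$\langle u\rangle=\lfloor\log u\rfloor,\qquad\rho(y)_i=2^{\lfloor y_i\rfloor}.$$
Implications (a) and (b) then hold for every $u$. In the scale search, start with $W=1$, and restart with $2W$ whenever some $|\langle u\rangle|$ exceeds $W$.

By Lemma 2, all vertices have size $\mathrm{poly}(L)$. So do the bounds $\nu^\pm$ and the basic solutions returned by the scale oracle, since their defining constraints do not involve the query. Hence $W\le\mathrm{poly}(L)$, and every query $\rho$ has polynomial size. The remaining numbers come from a bounded chain of strongly polynomial subroutines applied to these data and to the short ellipsoid centers. The same reasoning applies at each of the constantly many nesting levels. This variant thus keeps all numbers of polynomial size. With repeated squaring, it uses $\mathrm{poly}(N,\log L)$ operations.

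To choose between the variants, square the number 2 repeatedly, stopping when it exceeds every input integer in absolute value or after $T$ squarings. If it does not exceed them all, then $L\ge2^T$ and we run the first variant. Otherwise $\log L=O(T+\log N)$ and we run the second. In both cases the algorithm is strongly polynomial. ∎
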